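# On the Round Complexity of FedProx with Truncated Local Gradient Descent under Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Li & Richtárik (2024) analyzed FedProx with server extrapolation when each proximal operator is computed to squared relative error $\varepsilon_2$, and suggested local gradient descent for reaching that accuracy. Their guarantee needs $\varepsilon_2<1/(4\kappa)$, where $\kappa$ is the condition number. We determine what a server can achieve with this local solver. We assume $L$-smooth convex clients with a common minimizer, a strongly convex average, full participation, and a proximal step size $\gamma\ge 1/L$. For every number of local steps, we give a server that converges to the exact solution in

$$\tilde{\mathcal O}\big(\sqrt{\kappa}+\varepsilon_2^{3/4}\kappa\big)$$

rounds. We prove a matching lower bound, up to logarithmic factors, for deterministic servers that observe the averaged client models. It holds in high dimension, at the standard local step size, once clients take at least of order $\log^4\kappa$ local steps. In this regime, full acceleration begins at $\varepsilon_2=\kappa^{-2/3}$, up to logarithms. We also show that the last local iterate is a suboptimal message: for small $\varepsilon_2$, reweighting the same local gradients replaces $\varepsilon_2^{3/4}$ by $\varepsilon_2$.

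## 1 Introduction

Federated learning trades local computation for communication. In FedProx (Li et al., 2020), each client applies a proximal operator to the current model, and the server averages the results. The averaged displacement is the gradient of an average of Moreau envelopes, so the server can use any first-order method on it. FedExProx (Li et al., 2024) takes long gradient steps, and momentum is a natural next choice.

Clients rarely compute the proximal operator exactly. Li & Richtárik (2024) treated the error as a biased compression of the gradient and proved linear convergence when the squared relative error satisfies $\varepsilon_2<1/(4\kappa)$. They then counted the local gradient steps needed to reach this accuracy.

That argument separates the server from the local solver, and so allows the error to point in any direction. It leaves open the exchange rate between the two resources: **if clients stop gradient descent after $K$ steps, how many rounds does the best server need?**

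We answer this question in the same setting. The answer is governed by an exponent, $3/4$, which comes from two different properties of the truncation error.

### 1.1 Contributions

All results use Assumptions 1–3, full participation, $\gamma\ge1/L$, and the local solver of Algorithm 1. Its accuracy after $K$ steps is $\varepsilon_2=(1+1/(\gamma L))^{-2K}$.

- **Convergence.** With this solver, plain averaging converges linearly to the exact solution for every $K\ge1$ (Theorem 1).
- **Upper bound.** A two-level accelerated server, combined with plain averaging for large $\varepsilon_2$, needs $\tilde{\mathcal O}(\sqrt\kappa+\varepsilon_2^{3/4}\kappa)$ rounds (Theorem 2).
- **Lower bound.** If $K\ge32\lceil\log_2\kappa\rceil^4$, no deterministic server that sees the averaged models improves this dimension-free bound by more than logarithmic factors (Theorem 3). The server may use unlimited memory, client losses, and inner products of client updates.
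- **A better message.** For $\varepsilon_2$ below a universal constant, a weighted average of the same local gradients gives $\tilde{\mathcal O}(\sqrt\kappa+\varepsilon_2\kappa)$ rounds (Theorem 4).

**Table 1.** Worst-case rounds in terms of $\kappa$, without constants and logarithms.

| Result | Client message | Rounds | Condition |
|---|---|---|---|
| Li & Richtárik (2024) | any $\varepsilon_2$-approximation | $\kappa/(1-4\varepsilon_2\kappa)$ | $\varepsilon_2<1/(4\kappa)$ |
| Theorems 1 and 2 | last local iterate | $\sqrt\kappa+\varepsilon_2^{3/4}\kappa$ | any $K$ |
| Theorem 3 (lower bound) | last local iterate, averaged | $\sqrt\kappa+\varepsilon_2^{3/4}\kappa$ | $K\gtrsim\log^4\kappa$, deterministic server |
| Theorem 4 | reweighted local gradients | $\sqrt\kappa+\varepsilon_2\kappa$ | $\varepsilon_2\le1/2592$ |

### 1.2 Related work

Anyszka et al. (2024) sharpened the theory of FedExProx for quadratics and under the Polyak–Łojasiewicz condition, including absolute proximal errors. Novoselov et al. (2026) studied stochastic intermittent communication under interpolation, and accelerated Moreau envelopes using accurate local solves. Wang (2026) studied the bias of inexact proximal updates. Jiang et al. (2024) obtained acceleration under mild accuracy conditions with a different, drift-corrected local problem.

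For quadratic clients, truncated local training is gradient descent on a surrogate, so it can be accelerated (Charles & Konečný, 2021). For general clients the update need not be a gradient field (Charles & Rush, 2021). Khaled et al. (2025) proved outer acceleration for identically distributed clients. Theorem 1 is an elementary relative of the approximate-projection argument of Jhunjhunwala et al. (2023).

Kornilov et al. (2023) and Vasin & Gasnikov (2026) gave upper and lower bounds for adversarial relative gradient errors. Our lower bound cannot choose its errors, since they must be produced by gradient descent on fixed convex functions.

Our server combines known components: the inexact oracles and limited momentum of Devolder et al. (2013; 2014), the similar-triangles method (Gasnikov & Nesterov, 2018), and the nesting used in Catalyst (Lin et al., 2015). The lower bound uses the max-type functions and resisting rotations of Nemirovski & Yudin (1983), zero chains (Carmon et al., 2020), and the split chain of Arjevani & Shamir (2015). Its tree features resemble the binary-tree factorization of prefix sums (Dwork et al., 2010).

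## 2 Mathematical background

We minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$.

**Assumption 1 (Convexity and smoothness).** Each $f_i$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2 (Interpolation).** Some point $x_\star$ minimizes every $f_i$.

**Assumption 3 (Global strong convexity).** The function $f$ is $\mu$-strongly convex.

We write $\kappa=L/\mu$ and take $\kappa\ge4$. We subtract constants so that $f_i(x_\star)=0$.

**Definition 1 (Envelope and proximal operator).** For a proper closed convex function $\phi$, let
$$M^\gamma_\phi(x)=\min_z\Big\{\phi(z)+\tfrac1{2\gamma}\|z-x\|^2\Big\}.$$
The minimizer is $\operatorname{prox}_{\gamma\phi}(x)$.

Fix $\gamma\ge1/L$ and a number $K\ge1$ of local steps. Set
$$\beta=\frac{\gamma L}{1+\gamma L}\in[\tfrac12,1),\qquad q=\beta^K,\qquad \varepsilon_2=q^2 .$$
As in Theorem 4 of Li & Richtárik (2024), clients run gradient descent on the proximal problem with step size $\gamma/(1+\gamma L)$.

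> **Algorithm 1 (One round).**
> 1. The server broadcasts $x$.
> 2. Client $i$ sets $z_0=x$ and, for $t=0,\dots,K-1$, computes
> $$z_{t+1}=(1-\beta)x+\beta\big(z_t-\tfrac1L\nabla f_i(z_t)\big).\tag{1}$$
> Its output is $\tilde x_i=z_K$.
> 3. The server receives $\mathcal A(x)=\frac1n\sum_i\tilde x_i$.

The map in (1) is a $\beta$-contraction with fixed point $\operatorname{prox}_{\gamma f_i}(x)$. Hence
$$\|\tilde x_i-\operatorname{prox}_{\gamma f_i}(x)\|^2\le\varepsilon_2\|x-\operatorname{prox}_{\gamma f_i}(x)\|^2,$$
which is the relative approximation of Li & Richtárik (2024).

The function $\Phi=\frac\gamma n\sum_iM^\gamma_{f_i}$ is convex and $1$-smooth, and it vanishes at $x_\star$. By Fact 1 in the appendix,
$$\Phi(x)\ge\frac{\|x-x_\star\|^2}{2\chi}\tag{2}$$
holds with $\chi=2\kappa$. A particular instance may allow a much smaller $\chi$.

**Definition 2 (Server and round complexity).** A *server* is a deterministic rule that chooses each broadcast, and the final output, from past observations and the parameters $n,d,L,\mu,\gamma,K$. In each round it observes:

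- the vector $\mathcal A(x)$;
- the losses $f_i(x)$ and $f_i(\tilde x_i)$;
- all inner products $\langle\tilde x_i-x,\tilde x_j-x\rangle$.

With the origin as the initial point, $\mathcal R(\kappa,\gamma L,K)$ is the least number of rounds in which some server guarantees $\|\hat x-x_\star\|\le\frac12\|x_\star\|$ on all instances, for all $n$ and $d$.

This definition covers momentum, coordinate-wise adaptive steps, and extrapolation based on gradient diversity or client losses. It imposes no linear-span restriction.

## 3 Convergence without an accuracy condition

**Theorem 1.** *Under Assumptions 1–3, for every $\gamma\ge1/L$, $K\ge1$ and $x$,*
$$\|\mathcal A(x)-x_\star\|^2\le\Big(1+\frac1{3\kappa}\Big)^{-1}\|x-x_\star\|^2 .$$

For this solver, inexactness therefore never prevents convergence. What it limits is acceleration.

## 4 Acceleration with a truncated solver

Define the extrapolated update $G(x)=(x-\mathcal A(x))/(1-q)$.

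**Lemma 1.** *Under Assumptions 1–2, if $q\le1/2$, then for all $x,x'$,*
$$\|G(x)-\nabla\Phi(x)\|^2\le32q^2\,\Phi(x),\tag{3}$$
$$\Phi(x')\ge(1-12q)\Phi(x)+\langle G(x),x'-x\rangle.\tag{4}$$

Inequality (3) bounds the size of the error. Inequality (4) restricts its direction, and an arbitrary relative approximation need not satisfy it.

Our outer method uses only an inequality of type (4). Applied directly to $G$, it would need about $\sqrt\chi+q\chi$ rounds.

> **Algorithm 2 (One outer epoch).** Input: a point $x$, an oracle $H$, and parameters $\delta,\chi'$.
>
> Set $\theta=\max\{36\delta,\,1/\sqrt{\chi'}\}$, $J=\lceil12\theta\chi'\rceil$ and $u_0=v_0=x$. For $k=0,\dots,J-1$, compute
> $$y_k=(1-\theta)u_k+\theta v_k,\qquad u_{k+1}=y_k-\tfrac12H(y_k),\qquad v_{k+1}=v_k-\tfrac1{2\theta}H(y_k).$$
> Return $\frac1J\sum_{k=1}^Ju_k$.

The inner method also uses (3). In about $q^{-1/2}$ rounds, it produces an oracle of type (4) for a Moreau envelope of $\Phi$. The relative error is still of order $q$, but the condition number has dropped to about $q\chi$.

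> **Algorithm 3 (Inner oracle).** Input: a point $x$ and a parameter $\bar q$.
>
> Set $\theta=\sqrt{\bar q}/2$, $I=\lceil4\bar q^{-1/2}\ln(2/\bar q^2)\rceil$ and $u_0=v_0=x$. For $k=0,\dots,I-1$, compute
> $$y_k=(1-\theta)u_k+\theta v_k,\qquad v_{k+1}=(1-\theta)v_k+\theta\big(x-G(y_k)/\bar q\big),$$
> $$u_{k+1}=(1-\theta)u_k+\theta v_{k+1}.$$
> Return $H(x)=x-v_I$.

**Theorem 2.** *Let Assumptions 1–3 hold, with $\gamma\ge1/L$ and $q\le1/5000$. Let $\chi\ge5000$ satisfy (2), and put $\bar q=\max\{q,1/\chi\}$. Starting from $x_0$, repeat Algorithm 2 with $\delta=113\bar q$, $\chi'=2\bar q\chi$, and the oracle of Algorithm 3. For $\epsilon\in(0,1)$, this reaches $\|x-x_\star\|^2\le\epsilon\|x_0-x_\star\|^2$ in*
$$\mathcal O\Big(\big(\sqrt\chi+\varepsilon_2^{3/4}\chi\big)\log\chi\,\log\frac\chi\epsilon\Big)$$
*rounds.*

When $q>1/5000$, the quantity $\varepsilon_2^{3/4}\kappa$ is of order $\kappa$, and Theorem 1 applies. Thus, for every $K$,
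$$\mathcal R(\kappa,\gamma L,K)=\mathcal O\big((\sqrt\kappa+\varepsilon_2^{3/4}\kappa)\log^2\kappa\big).\tag{5}$$

## 5 A matching lower bound

**Theorem 3.** *There is a universal constant $c_0>0$ such that, for all $\kappa\ge4$, $\gamma\ge1/L$ and $K\ge32\lceil\log_2\kappa\rceil^4$,*
$$\mathcal R(\kappa,\gamma L,K)\ge c_0\Big(\sqrt\kappa+\frac{\varepsilon_2^{3/4}\kappa}{\log^{27}\kappa}\Big).$$
*The hard instances satisfy Assumptions 1–3, have at most five clients, and have dimension polynomial in $\kappa$.*

The construction has two layers, like the algorithm.

In the first layer, the early local steps select a coordinate that the server has not yet moved, and push it by an amount of order one. Only a fraction $q$ of this push survives until step $K$. The coordinates of the solution have size about $1/q$, and there is room for about $q^2\kappa$ of them.

In the second layer, each of these coordinates sits behind a *gate*. A closed gate erases the surviving push. Opening it takes about $q^{-1/2}$ rounds, and cannot begin until the previous coordinate is known. The total is $q^{3/2}\kappa=\varepsilon_2^{3/4}\kappa$ rounds.

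**Corollary 1.** *Fix $a>0$. Let $\kappa\to\infty$ with $\gamma L\ge32\lceil\log_2\kappa\rceil^4$ and $K=\lceil a\gamma L\ln\kappa\rceil$. Then*
$$\mathcal R(\kappa,\gamma L,K)=\kappa^{\max\{1/2,\;1-3a/2\}+o(1)} .$$

This follows from (5) and Theorem 3, since $q=\kappa^{-a+o(1)}$. Full acceleration begins exactly at $a=1/3$. For comparison, the condition $\varepsilon_2<1/(4\kappa)$ needs $a\ge1/2$.

## 6 A better message from the same gradients

The last iterate weights the gradient at $z_t$ in proportion to $\beta^{-t}$. The lower bound exploits the weight left on the earliest gradients. Suppose instead that client $i$ runs (1) and sends
$$G_i'(x)=\gamma\,\frac{\sum_{t<K}\beta^{-2t}\nabla f_i(z_t)}{\sum_{t<K}\beta^{-2t}} .$$

**Theorem 4.** *Let Assumptions 1–3 hold, with $\gamma\ge1/L$ and $\varepsilon_2\le1/2592$, and let $\chi$ satisfy (2). Repeat Algorithm 2 with $H=\frac1n\sum_iG_i'$, $\delta=72\varepsilon_2$ and $\chi'=\chi$. For $\epsilon\in(0,1/2]$, this reaches $\|x-x_\star\|^2\le\epsilon\|x_0-x_\star\|^2$ in $\mathcal O((\sqrt\chi+\varepsilon_2\chi)\log(\chi/\epsilon))$ rounds.*

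Take $a=1/4$ in Corollary 1. Averaged last iterates then require $\kappa^{5/8+o(1)}$ rounds. The new message needs at most $\kappa^{1/2+o(1)}$, with the same local gradients and the same message size.

## 7 Conclusions

### 7.1 Limitations

The lower bound concerns deterministic servers that receive averaged models, with fixed $\gamma$ and $K$ and the standard local step size. It requires $K\gtrsim\log^4\kappa$. Its logarithmic factor is large, so it identifies the asymptotic exponent but does not predict behavior at moderate $\kappa$. The upper bounds assume full participation and known parameters. They do not exploit cases where the average envelope is much smoother than the individual ones.

### 7.2 Future work

We do not know whether randomization or access to individual client models changes the exponent. The corresponding trade-offs for accelerated local solvers and for client sampling are also left open here.

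## A Notations

We write $t_+=\max\{t,0\}$. The function $\iota_{\mathcal S}$ is $0$ on $\mathcal S$ and $+\infty$ elsewhere. The symbol $\Pi$ denotes Euclidean projection. Complex vector spaces carry the real inner product $\operatorname{Re}\sum\bar a_kb_k$. Auxiliary symbols in Appendices C and D are local to each appendix.

## B Facts and lemmas

**Fact 1.** *If $\phi\ge0$ is $L$-smooth, then $\|\nabla\phi\|^2\le2L\phi$, the function $\sqrt{2\phi/L}$ is $1$-Lipschitz, and for all $\gamma>0$,*
$$\phi(x)\le(1+\gamma L)\Big(\phi(z)+\tfrac1{2\gamma}\|x-z\|^2\Big).$$

The first claim follows from $\phi(x-\nabla\phi(x)/L)\ge0$, and it implies the second. The third follows from the second by Cauchy–Schwarz. In particular, as in Li et al. (2024), for every $\gamma>0$,
$$\frac1n\sum_iM^\gamma_{f_i}(x)\ge\frac{\mu}{2(1+\gamma L)}\|x-x_\star\|^2.\tag{6}$$

**Fact 2.** *Let $g\ge g'$ be proper closed convex functions, and let $y=\operatorname{prox}_{g'}(z)$. If $g(y)=g'(y)$, then $y=\operatorname{prox}_g(z)$.*

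This is immediate from the definition.

**Lemma 2 (Outer epoch).** *Let $F$ be convex and $1$-smooth, with $F(x_\star)=0$ and $F(x)\ge\|x-x_\star\|^2/(2\chi')$. Suppose $\delta\le1/36$ and*
$$F(x')\ge(1-\delta)F(x)+\langle H(x),x'-x\rangle\quad\text{for all }x,x'.\tag{7}$$
*Then Algorithm 2 reduces $F$ by a factor of at least two.*

*Proof.* Smoothness forces $\chi'\ge1$, so $\theta\le1$. Write $H_k=H(y_k)$ and $e_k=H_k-\nabla F(y_k)$. Comparing (7) with the smoothness bound at $y_k+e_k$ gives $\|e_k\|^2\le2\delta F(y_k)$. Hence
$$F(u_{k+1})\le F(y_k)-\tfrac38\|H_k\|^2+\tfrac12\langle e_k,H_k\rangle\le(1+\delta)F(y_k)-\tfrac14\|H_k\|^2 .$$
Apply (7) at $x'=u_k$ and $x'=x_\star$, with weights $1-\theta$ and $\theta$:
$$(1-\delta)F(y_k)\le(1-\theta)F(u_k)+\theta\langle H_k,v_k-x_\star\rangle .$$
Adding these inequalities and expanding $\|v_{k+1}-x_\star\|^2$, we obtain
$$F(u_{k+1})+\theta^2\|v_{k+1}-x_\star\|^2\le(1-\theta)F(u_k)+\theta^2\|v_k-x_\star\|^2+2\delta F(y_k).$$
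Fact 1 gives $\|H_k\|\le\frac76\sqrt{2F(y_k)}$, and then $F(y_k)\le9F(u_{k+1})$. The last term above is therefore at most $\frac\theta2F(u_{k+1})$. Summing over $k$,
$$\frac\theta2\sum_{k=1}^JF(u_k)\le F(x)+\theta^2\|x-x_\star\|^2\le3\theta^2\chi'F(x).$$
Convexity and $J\ge12\theta\chi'$ finish the proof. ∎

**Lemma 3 (Resisting rotation).** *Suppose the space of an instance contains nonzero orthogonal vectors $v_1,\dots,v_D$, and a subspace $\mathcal J$ of dimension $D+1$ orthogonal to them. Let $V_l=\operatorname{span}(v_1,\dots,v_l)$ and $l_0\le l_1\le D$. Assume that*
$$x\in V_l+\mathcal J\ \Longrightarrow\ \mathcal A(x)\in V_{l+1}+\mathbb Rx\qquad(l_0\le l<l_1),\tag{8}$$
*and that $\operatorname{dist}(x_\star,V_{l_1}+\mathcal J)>\frac12\|x_\star\|$. Then $\mathcal R>l_1-l_0$.*

*Proof.* Given a server, we construct an orthogonal map $O$ and use the clients $f_i\circ O$. We define $O$ on a growing subspace $Y$, whose image is $V_l$ plus a subspace of $\mathcal J$. Initially $O$ maps any $l_0$-dimensional subspace onto $V_{l_0}$.

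Whenever the server names a point $x\notin Y$, enlarge $Y$ to contain it, and map the new orthogonal direction to an unused direction of $\mathcal J$. After each broadcast $x$, add one more orthogonal direction, and map it to the direction of $v_{l+1}$.

By (8), the reply $O^{-1}\mathcal A(Ox)$ is now determined. The scalar observations depend only on $Ox$. Every orthogonal completion of $O$ thus gives the same history. After $l_1-l_0$ rounds, the output satisfies $O\hat x\in V_{l_1}+\mathcal J$, so it misses the target. ∎

## C Proofs of the upper bounds

### C.1 Proof of Theorem 1

Fix a client. Let $A(z)=f_i(z)+\|z-x\|^2/(2\gamma)$, and let $\eta=\gamma(1-\beta)$ be the local step size. The function $A$ is $1/\eta$-smooth and $1/\gamma$-strongly convex. So $A(z_t)$ is nonincreasing, and
$$\|z_{t+1}-x_\star\|^2\le\beta\|z_t-x_\star\|^2-2\eta\big(A(z_{t+1})-A(x_\star)\big).$$
Unroll this inequality, using $A(z_t)\ge A(z_K)\ge f_i(z_K)$ and $A(x_\star)=\|x-x_\star\|^2/(2\gamma)$. With $\gamma'=\gamma(1-q)$, we get
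$$\|\tilde x_i-x_\star\|^2+2\gamma'f_i(\tilde x_i)\le\|x-x_\star\|^2 .$$
Average over $i$, and write $\bar x=\mathcal A(x)$. The left side becomes
$$\|\bar x-x_\star\|^2+\frac1n\sum_i\Big(\|\tilde x_i-\bar x\|^2+2\gamma'f_i(\tilde x_i)\Big)\ge\|\bar x-x_\star\|^2+\frac{2\gamma'}n\sum_iM^{\gamma'}_{f_i}(\bar x).$$
Now apply (6) and $\gamma'L\ge\gamma L(1-\beta)=\beta\ge1/2$. ∎

### C.2 Proof of Lemma 1

Fix a client. Put $\Phi_i=\gamma M^\gamma_{f_i}$, $p=\operatorname{prox}_{\gamma f_i}(x)$ and
$$d=x-p=\gamma\nabla f_i(p)=\nabla\Phi_i(x).$$
Then $\|d\|^2\le2\Phi_i(x)$. Let
$$g_t=\nabla f_i(z_t),\qquad e_t=z_t-p,\qquad s_t=\langle g_t-\nabla f_i(p),e_t\rangle\ge0.$$
By (1),
$$e_{t+1}=\beta\big(e_t-(g_t-\nabla f_i(p))/L\big).\tag{9}$$
Cocoercivity gives $\|e_{t+1}\|^2\le\beta^2(\|e_t\|^2-s_t/L)$. Therefore
$$\|e_t\|\le\beta^t\|d\|,\qquad\sum_{t<K}\beta^{-2t}s_t\le L\|d\|^2.\tag{10}$$

Let $w_0,\dots,w_{K-1}$ be nonnegative weights with sum one, and let $G_w=\gamma\sum_tw_tg_t$. Convexity at $z_t$ and then at $p$ gives, for every $y$,
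$$f_i(y)\ge f_i(p)+\langle g_t,y-p\rangle-s_t .$$
Multiply by $\gamma w_t$ and sum. Add $\frac12\|x'-y\|^2\ge\langle G_w,x'-y\rangle-\frac12\|G_w\|^2$, and minimize over $y$:
$$\Phi_i(x')\ge\Phi_i(x)+\langle G_w,x'-x\rangle-\tfrac12\|G_w-d\|^2-\gamma\sum_tw_ts_t.\tag{11}$$

By (1), $x-z_K=\frac1L\sum_{t<K}\beta^{K-t}g_t$, and these coefficients sum to $\gamma(1-q)$. So $(x-z_K)/(1-q)=G_w$, where $\gamma Lw_t=q\beta^{-t}/(1-q)$. By (10),
$$\gamma\sum_tw_ts_t\le2q\|d\|^2,\qquad\|G_w-d\|=\frac{\|qd-e_K\|}{1-q}\le4q\|d\|.$$
The total error in (11) is at most $(8q^2+2q)\|d\|^2\le12q\Phi_i(x)$. Averaging over clients proves (3) and (4). ∎

### C.3 Proof of Theorem 2

Inequalities (3) and (4) remain true with $\bar q$ in place of $q$. Fix the input $x$ of Algorithm 3, and set
$$P(y)=\Phi(y)+\tfrac{\bar q}2\|y-x\|^2,\qquad\Psi(x)=\min_yP(y).$$
Define affine functions by $\ell_0=0$ and
$$\ell_{k+1}=(1-\theta)\ell_k+\theta\big[(1-12\bar q)\Phi(y_k)+\langle G(y_k),\cdot-y_k\rangle\big].$$
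By (4), $\ell_k\le\Phi$. The point $v_k$ minimizes $\ell_k+\frac{\bar q}2\|\cdot-x\|^2$. Call the minimum $m_k$, so that $m_k\le\Psi(x)$. Let $\Delta_k=P(u_k)-m_k\ge0$.

Write $a=\|v_{k+1}-v_k\|$, $b=\|v_{k+1}-u_k\|$ and $e=G(y_k)-\nabla\Phi(y_k)$. We have $\|u_{k+1}-y_k\|=\theta a$. Smoothness and convexity give
$$\begin{aligned}P(u_{k+1})\le{}&(1-\theta)P(u_k)+\tfrac{\theta^2}2a^2-\tfrac{\bar q\theta(1-\theta)}2b^2\\&+\theta\Big[\Phi(y_k)+\langle\nabla\Phi(y_k),v_{k+1}-y_k\rangle+\tfrac{\bar q}2\|v_{k+1}-x\|^2\Big].\end{aligned}$$
The definition of $\ell_{k+1}$ gives
$$\begin{aligned}m_{k+1}={}&(1-\theta)\big(m_k+\tfrac{\bar q}2a^2\big)\\&+\theta\Big[(1-12\bar q)\Phi(y_k)+\langle G(y_k),v_{k+1}-y_k\rangle+\tfrac{\bar q}2\|v_{k+1}-x\|^2\Big].\end{aligned}$$
Since $\|v_{k+1}-y_k\|^2\le(1-\theta)b^2+\theta a^2$, Young's inequality and (3) yield
$$-\langle e,v_{k+1}-y_k\rangle\le16\bar q\,\Phi(y_k)+\tfrac{\bar q}2\big((1-\theta)b^2+\theta a^2\big).$$
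Combine the last three displays, using $\theta^2=\bar q/4$ and $\bar q\le1/5000$:
$$\Delta_{k+1}\le(1-\theta)\Delta_k+28\bar q\theta\,\Phi(y_k)-\tfrac{\bar q}4a^2 .$$
By Fact 1,
$$\Phi(y_k)\le2\Phi(u_{k+1})+\theta^2a^2\le2\Delta_{k+1}+2\Psi(x)+\theta^2a^2.$$
As $28\theta^3\le1/4$ and $56\bar q\le1/2$, it follows that
$$(1-\tfrac\theta2)\big(\Delta_{k+1}-112\bar q\Psi(x)\big)\le(1-\theta)\big(\Delta_k-112\bar q\Psi(x)\big).$$
Fact 1 also gives $\Delta_0=\Phi(x)\le2\Psi(x)/\bar q$. Hence
$$\Delta_I\le112\bar q\Psi(x)+e^{-\theta I/2}\Delta_0\le113\bar q\Psi(x).$$

The slope of $\ell_I$ is $\bar qH(x)$. Thus, for every $x'$,
$$\Psi(x')\ge\min_y\Big\{\ell_I(y)+\tfrac{\bar q}2\|y-x'\|^2\Big\}=m_I+\bar q\langle H(x),x'-x\rangle,$$
where $m_I\ge(1-113\bar q)\Psi(x)$. So the convex $1$-smooth function $F=\Psi/\bar q$ satisfies (7). By (2),
$$F(x)\ge\frac{\|x-x_\star\|^2}{2(1+\bar q\chi)}\ge\frac{\|x-x_\star\|^2}{2\chi'}.$$
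By Lemma 2 and $F(x_0)\le\frac12\|x_0-x_\star\|^2$, it suffices to run $\lceil\log_2(\chi'/\epsilon)\rceil$ epochs. Each uses
$$IJ=\mathcal O\Big(\bar q^{-1/2}\log\chi\cdot\big(\sqrt{\bar q\chi}+\bar q^2\chi\big)\Big)=\mathcal O\big((\sqrt\chi+q^{3/2}\chi)\log\chi\big)$$
rounds. ∎

### C.4 Proof of Theorem 4

Use the notation of C.2. The new weights satisfy
$$\gamma Lw_t=\alpha q^2\beta^{-2t},\qquad\alpha=\frac{1+\beta}{\beta(1-q^2)}\le4 .$$
By (10), $\gamma\sum_tw_ts_t\le4q^2\|d\|^2$. By (9) and summation by parts,
$$G_w-d=\alpha q^2\Big(e_0+(1-\beta)\sum_{t=1}^{K-1}\beta^{-2t}e_t-\beta^{1-2K}e_K\Big).$$
By (10), its norm is at most $2\alpha q^2\beta^{1-K}\|d\|\le8q\|d\|$. The error in (11) is thus at most $36q^2\|d\|^2\le72\varepsilon_2\Phi_i(x)$. Average over clients and apply Lemma 2 to $F=\Phi$. ∎

## D Proof of Theorem 3

Rescale so that $L=1$. Every client will have the form $f_i=M^1_{g_i}$ for a proper closed convex $g_i$. Such a function is convex and $1$-smooth, has the same minimizers as $g_i$, and satisfies $z-\nabla f_i(z)=\operatorname{prox}_{g_i}(z)$. The client's output is therefore $(1-\beta)x+\beta y_K$, where
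$$y_0=x,\qquad y_t=\operatorname{prox}_{g_i}\big((1-\beta)x+\beta y_{t-1}\big).\tag{12}$$
If $g_i$ is the indicator of a convex set, then $y_t=\Pi x$ for all $t\ge1$.

### D.1 The term $\sqrt\kappa$

Let $D=\lfloor\sqrt\kappa/2\rfloor$, and work in $\mathbb R^D\oplus\mathcal J$. Split the equations $x_j=x_{j-1}$, $1\le j\le D$, between two clients according to the parity of $j$. Here $x_0$ stands for the constant $1$. Let $g_i$ be the indicator of the corresponding affine subspace of $\mathbb R^D$.

The common minimizer is the all-ones vector. For $h\in\mathbb R^D$, with $h_0=0$,
$$\langle h,\nabla^2f\,h\rangle\ge\frac14\sum_j(h_j-h_{j-1})^2\ge\frac{\|h\|^2}{4D^2}.$$
The Hessian is the identity on $\mathcal J$, so Assumption 3 holds. Each projection extends the support by at most one coordinate. Lemma 3, with $l_0=0$ and $l_1=\lfloor D/2\rfloor$, gives $\mathcal R\ge\sqrt\kappa/8$.

### D.2 Parameters

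Set
$$\Lambda=\lceil\log_2\kappa\rceil,\quad T=30\Lambda^3+1,\quad\rho=\sqrt{1-\tfrac1{5\Lambda^2}},\quad B=12\Lambda^3,$$
$$C=\sqrt{1024BT^3},\quad R=\frac{2C^2}q,\quad m=\max\big\{1,\lfloor(66q)^{-1/2}\rfloor\big\}.$$
If $\kappa<36TR^2$, then $q^2\kappa=\mathcal O(\Lambda^{27})$. In that case $q^{3/2}\kappa/\Lambda^{27}=\mathcal O(\kappa^{1/4})$, and D.1 proves the theorem.

Otherwise, let $N=2^h\ge4$ be the largest power of two with $9NTR^2\le\kappa$. Then $h\le\Lambda$ and $q\ge1/\kappa$. Since $K\ge\Lambda(T+1)$, we have
$$\beta^{T+1}\ge\tfrac12,\qquad\beta\ge1-\tfrac1{T+1}\ge\rho.\tag{13}$$
Also, $\rho^{T-1}\le e^{-3\Lambda}\le\kappa^{-2}$, and both $20\Lambda^{5/2}$ and $m+1$ are at most $R\le\kappa$. Hence
$$20\Lambda^{5/2}\rho^{T-1}\le1/\kappa,\qquad TN(m+1)R\le\kappa.\tag{14}$$
We will show that $\mathcal R\ge Nm/4$. This suffices, because $N=\Omega(q^2\kappa/\Lambda^{27})$ and $m=\Omega(q^{-1/2})$.

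### D.3 The gate

Let $\mathcal G\subset\mathbb R^{m+3}$ consist of the points $(r,u,s_1,\dots,s_m,c)$ with $r\ge0$, $u\in[0,R]$, $s_i\in[0,R]$, and
$$(2-i/m)\,r+u-3\sqrt m\,s_i\le8mc\qquad(i=1,\dots,m).\tag{15}$$
The projection of $(r',u',s',c')$ onto this polyhedron has multipliers $\lambda_i\ge0$ for (15), which are positive only on tight constraints. Let $\lambda=\sum_i\lambda_i$, and let $\operatorname{clip}$ denote projection onto $[0,R]$. The optimality conditions read
$$\begin{aligned}r&=\Big(r'-\sum_i(2-i/m)\lambda_i\Big)_+,&u&=\operatorname{clip}(u'-\lambda),\\ s_i&=\operatorname{clip}(s_i'+3\sqrt m\lambda_i),&c&=c'+8m\lambda.\end{aligned}\tag{16}$$

A *run* with anchor $\xi_0$ is a sequence
$$\xi_t=\Pi_{\mathcal G}\big((1-\beta)\xi_0+\beta\xi_{t-1}+d_t\big),$$
in which each *force* $d_t$ has zero $r$- and $c$-entries and nonpositive $s$-entries. The argument of the projection is the *input* of step $t$.

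**Lemma 4.** *Let $\xi_0=(r_0,0,s^0,0)$, with $s_i^0=0$ for $i>k$. Assume either that $0\le k\le m-2$, or that $k=-1$ and $r_0=0$. Call a point* calm *if*
$$u\le\Big(\frac{r_0}2-\frac c{8m}\Big)_+\qquad\text{and}\qquad s_i\le0\ \text{ for all }i\ge k+2 .$$
*Every run has the following properties.*

1. *After each step, $0\le r\le(r_0)_+$.*
2. *A calm input gives a calm output. The next input is then calm if its force is zero.*
3. *If the input of step $T+1$ is calm and all later forces vanish, then $\xi_K$ has $u=0$ and $s_i=0$ for all $i\ge k+2$.*

*Proof.* Induction with (16) gives claim 1 and the invariants
$$c\ge0,\qquad r\ge r_0-\frac c{4m},\qquad s_{k+1}\le\frac{3c}{8\sqrt m}\quad(\text{the last if }k\ge0).\tag{17}$$

Consider a calm input. If the output has $u>0$, then $u'>0$, and (16) gives
$$u+\frac c{8m}\le u'+\frac{c'}{8m}\le\frac{r_0}2.\tag{18}$$
So the condition on $u$ is preserved.

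Suppose that $\lambda_i>0$ for some $i\ge k+2$. Constraint $i$ is tight, so
$$0<8mc\le2r+u\le\tfrac52(r_0)_+.$$
Thus $r_0>0$ and $k\ge0$, and (17) gives $r\ge r_0/2$. Subtracting constraint $i$ from constraint $k+1$ yields
$$\frac{r_0}{2m}\le\frac rm\le3\sqrt m\,s_{k+1}\le\frac{9c}8\le\frac{45\,r_0}{128\,m},$$
a contradiction. Hence $s_i=\operatorname{clip}(s_i')=0$ for $i\ge k+2$. The next unforced input multiplies $u$, $c$ and these $s_i$ by $\beta$, so it is calm. This proves claim 2.

For claim 3, it remains to show that the final value $u_K$ is zero. Suppose $u_K>0$. Then $u>0$ at all times from $T+1$ to $K$, and $r_0>0$. In particular $m\ge2$, so $66m^2q\le1$. Iterating (18) and using (13),
$$u_K+\frac{c_K}{8m}\le\beta^{K-T-1}\frac{r_0}2\le qr_0 .$$
On the other hand, $s_m=0$ at time $K$. Constraint $m$ and (17) give $8mc_K\ge r_0-c_K/(4m)$, so
$$\frac{c_K}{8m}\ge\frac{r_0}{64m^2+2}\ge qr_0 .$$
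This contradicts $u_K>0$. ∎

### D.4 Selecting an early coordinate

Take a complete binary tree whose leaves are $1,\dots,N$, from left to right, at height zero. Let $W$ have one complex coordinate for each internal node $\alpha$. Put $\omega_\alpha=1+\operatorname{height}(\alpha)$, and define $\sigma_\alpha>0$ and $U_\alpha$ by
$$\sigma_\alpha^2=1-\sqrt{1-(1-\rho^2)(1+\omega_\alpha^2)},\qquad\rho U_\alpha=1-\frac{\sigma_\alpha^2}{1+\mathrm i\omega_\alpha}.$$
Since $1+\omega_\alpha^2\le5\Lambda^2$, we have $\sigma_\alpha\in(0,1]$. Also,
$$|\rho U_\alpha|^2=\frac{(1-\sigma_\alpha^2)^2+\omega_\alpha^2}{1+\omega_\alpha^2}=\rho^2,$$
so the diagonal map $U$ is an isometry.

Define $\psi_j\in W$ as follows. Its entry at $\alpha$ is $\sigma_\alpha$ if leaf $j$ lies in the left subtree of $\alpha$, is $\mathrm i\sigma_\alpha$ if it lies in the right subtree, and is zero otherwise. Then $\|\psi_j\|^2\le\Lambda$.

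Let $Q_{jj'}=\langle\psi_j,(I-\rho U)^{-1}\psi_{j'}\rangle$. A node with both leaves on the same side contributes $1$. For $j\ne j'$, their lowest common ancestor contributes $\operatorname{sign}(j-j')\,\omega_\alpha$. Therefore
$$Q_{jj'}=h+1\ \ (j>j'),\qquad Q_{jj}=h,\qquad Q_{jj'}\le h-3\ \ (j<j').\tag{19}$$

Let $\mathcal X=(\mathbb R^{m+3})^N$. We call its factors *cells*, write $u_j$ for the $u$-entry of cell $j$, and let $\Pi$ project onto $\mathcal G^N$. For $p\in\mathbb R^N$, the sum $\xi+p$ adds $p_j$ to $u_j$. Define the convex function
$$E(\xi,w)=\iota_{\mathcal G^N}(\xi)-\min_j\big(u_j+\langle\psi_j,w\rangle\big).$$

**Lemma 5.** *Fix $\xi_0\in\mathcal X$ with $u$-entries $u_j^0$, and put $\tilde\xi=(1-\beta)\xi_0+\beta\Pi\xi_0$. Let $w_1=0$ and*
$$(\hat\xi_t,w_t)=\operatorname{prox}_E(\tilde\xi,\rho Uw_{t-1})\qquad(t\ge2).$$
*Then $\hat\xi_t=\Pi(\tilde\xi+p^t)$ for probability vectors $p^t$, and $\|w_t\|\le10\Lambda^{5/2}$. Moreover, there is a probability vector $p$ such that*
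$$\|\hat\xi_t-\Pi(\tilde\xi+p)\|\le10\Lambda^{5/2}\rho^{t-1},$$
*and whose last nonzero index $j_*$ satisfies $3p_{j_*}\le(u_j^0)_+$ for every $j<j_*$.*

*Proof.* The optimality conditions for $(\xi,w)=\operatorname{prox}_E(\tilde\xi,w')$ give a probability vector $p$ with
$$\xi=\Pi(\tilde\xi+p),\qquad w=w'+\sum_jp_j\psi_j.$$
This vector is supported on the indices that minimize $u_j+\langle\psi_j,w\rangle$. It follows that $\|w_t\|\le\sqrt\Lambda/(1-\rho)\le10\Lambda^{5/2}$.

Proximal maps are nonexpansive, so $w_{t-1}\mapsto w_t$ is a $\rho$-contraction. Its fixed point $w$ obeys the same norm bound. Let $\xi$ and $p$ be the associated point and probability vector. Nonexpansiveness gives the stated distance estimate.

At the fixed point, $\langle\psi_j,w\rangle=(Qp)_j$. By (16), $0\le u_j\le(u_j^0)_++p_j$. For $j<j_*$, the support condition and (19) now give
$$h+1-p_{j_*}\le u_{j_*}+(Qp)_{j_*}\le u_j+(Qp)_j\le(u_j^0)_++h+1-4p_{j_*}.\qquad∎$$

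### D.5 The main client

The main client performs one step of Lemma 5 on each of $T-1$ scaled copies of the query. Let
$$\mathcal H=\mathcal X^{T-1}\times W\times\mathbb R^2,\qquad y=(\xi^2,\dots,\xi^T,w,\tau,\eta).$$
The scale of copy $t$ is $a_t=(\rho/\beta)^{T-t}\le1$.

**The chain.** Put $D=Nm$. For $l=(j-1)m+i$ with $1\le i\le m$, let $e_l\in\mathcal X$ have entry $m^{-1/2}$ at coordinate $s_i$ of cell $j$. If $i=m$, it also has entry $1$ at coordinate $u$ of cell $j$ and, when $j<N$, at coordinate $r$ of cell $j+1$. Its other entries are zero. Define
$$v_l=(a_2e_l,\dots,a_Te_l,0,0,0)\quad(l<D),\qquad v_D=(a_2e_D,\dots,a_Te_D,0,C/R,1).$$
These vectors are orthogonal. Set $V=V_D$ and $x_\star=R\sum_lv_l$. Then
$$\|x_\star\|^2\le3NTR^2\le\kappa/3.\tag{20}$$

**The clock.** The coordinate $\tau$ determines which piece of the loss is active at each local step. Let $\vartheta(\tau)=(\tau-C)^2/(2T)$, $\tau_0=0$ and $\tau_t=\operatorname{prox}_\vartheta(\beta\tau_{t-1})$. This sequence is increasing and bounded by $C$. By (13), for $t\le T+2$,
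$$\tau_t-\tau_{t-1}=\frac C{T+1}\Big(\frac{\beta T}{T+1}\Big)^{t-1}\ge\frac C{16T}.$$
Let $\ell_t$ be the tangent to $\vartheta$ at $\tau_t$. For $2\le t\le T+1$, it follows that
$$\ell_t(\tau)\le\vartheta(\tau)-2B\qquad\text{for all }\tau\in\{\tau_s:s\ne t\}\cup\{C\}.\tag{21}$$

**The loss.** Put $b=\beta^{T-K}(C\tau_K+4)/R\in(0,1]$. Define
$$\varphi_t(y)=-a_t\min_j\big(u_j^t+\langle\psi_j,U^tw\rangle\big)+\mathbf 1_{\{t=T\}}\,b\eta\qquad(2\le t\le T).$$
Let $\varphi_{T+1}(y)$ be $1/\kappa$ times the sum of all $u$- and $s$-entries in all copies. Let $\mathcal D$ be the set on which $\xi^t\in a_t\mathcal G^N$ for every $t$. By (14), $0\le\varphi_{T+1}\le1$ on $\mathcal D$. Finally, set
$$g(y)=\iota_{\mathcal D}(y)+\max\Big\{\vartheta(\tau),\ \max_{2\le t\le T+1}\big[\varphi_t(y)+B+\ell_t(\tau)\big]\Big\}.$$

The function $g$ is convex and nonnegative. The point $x_\star$ lies in $\mathcal D$ and has $\tau=C$. At this point, $\varphi_t=-a_t^2R$ for $t<T$, $\varphi_T=-R+bR\le0$, and $\varphi_{T+1}\le1$. By (21), $g(x_\star)=0$.

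**Lemma 6.** *Let $m\le l<D/2$ and $x\in V_l$. The iteration (12) for $g$ ends at a point $y_K$ with*
$$\langle v_{l'},y_K\rangle=0\quad(l+2\le l'<D),\qquad\langle v_D,y_K\rangle=-4/R .$$

*Proof.* We have $x=(a_2\xi_0,\dots,a_T\xi_0,0,0,0)$ for some $\xi_0\in\mathcal X$. Write $l=(j-1)m+k$ with $0\le k<m$, so that $2\le j<N$. Cell $j$ of $\xi_0$ has the form $(r_0,0,s^0,0)$, where $r_0=u^0_{j-1}$ and $s_i^0=0$ for $i>k$. All later cells are zero.

*Step 1: a scheduled trajectory.* First replace the maximum in $g$ by piece $t$ at each step $t\in\{2,\dots,T+1\}$, and by $\vartheta$ at all other steps. The clock then follows $\tau_t$, because $\ell_t$ is tangent to $\vartheta$ there.

Before step $t$, copy $t$ rests at $a_t\Pi\xi_0$. At step $t\le T$, the terms involving $\xi^t$ and $w$ equal $a_t^2E(\xi^t/a_t,U^tw/a_t)$. Between steps, $w$ is multiplied by $\beta$, and $\beta a_{t-1}/a_t=\rho$. Hence, after step $t$,
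$$(\xi^t/a_t,\ U^tw/a_t)=(\hat\xi_t,w_t),$$
with the right side as in Lemma 5.

Each cell of $\xi^t/a_t$ therefore performs a run with two nonzero forces:

- the corresponding entry of $p^t$, applied to $u$ at step $t$;
- the force $-1/(\kappa a_t)$, applied to $u$ and every $s_i$ at step $T+1$.

The coordinate $\eta$ is zero before step $T$, and equals $-\beta^{s-T}b$ at each time $s\ge T$.

*Step 2: the schedule is the true trajectory.* At all times from $1$ to $K$, the $u$-entries are nonnegative, $u_N^t\le1$, $\|w\|\le10\Lambda^{5/2}$ and $|b\eta|\le1$. Thus every $\varphi_t$ has absolute value at most $10\Lambda^3+2\le B$ along the schedule.

At time $s$, the scheduled piece is at least $\vartheta(\tau_s)$. By (21), every other piece is at most $\vartheta(\tau_s)$. Fact 2 and induction show that the scheduled trajectory is the trajectory of $g$.

*Step 3: the gates erase the push.* Lemma 4 applies to every cell after $j$, with parameter $-1$. It also applies to cell $j$, with parameter $k$, if $k\le m-2$. Call these cells *protected*.

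Since $u_j^0=0$, the vector $p$ of Lemma 5 vanishes after index $j$. Comparison with index $j-1$ gives $p_j\le(r_0)_+/3$.

Fix a copy $t$. Consider the ideal run whose only force is $p$, applied at step $t$. In a protected cell, the inputs before step $t$ are calm by Lemma 4. We check the input of step $t$.

In cells after $j$, that input is zero. In cell $j$, the point $\Pi\xi_0$ has $u=0$. It also has $8mc\le2(r_0)_+$, since $c>0$ requires a tight constraint. So the input satisfies
$$u'+\frac{c'}{8m}\le\Big(\frac13+\frac1{32}\Big)(r_0)_+,$$
and it is calm. By Lemma 4, all later inputs of the ideal run are calm too.

Now compare the actual and ideal inputs at step $T+1$, before the force of that step is added. By Lemma 5, nonexpansiveness and (14), their distance is at most
$$\beta^{T+1-t}\cdot10\Lambda^{5/2}\rho^{t-1}=\frac{10\beta\Lambda^{5/2}\rho^{T-1}}{a_t}\le\frac1{2\kappa a_t}.$$
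The force then lowers $u$ and every $s_i$ by $1/(\kappa a_t)$. The bound on $u$ in the definition of calmness is $1$-Lipschitz in $c$. So the actual input is calm in every protected cell.

By Lemma 4, the following entries vanish at time $K$, in every copy:

- all $r$-, $u$- and $s$-entries of the cells after $j$;
- if $k\le m-2$, the entries $u$ and $s_{k+2},\dots,s_m$ of cell $j$.

These include the supports of all $e_{l'}$ with $l'\ge l+2$. The only remaining contribution is
$$\langle v_D,y_K\rangle=C\tau_K/R-\beta^{K-T}b=-4/R.\qquad∎$$

### D.6 The five clients

Work in $\mathcal H\oplus V'\oplus\mathcal J$, where $V'$ has an orthonormal basis $v_1',\dots,v_D'$ and $\dim\mathcal J=D+1$. Put $\nu=3/\kappa$. Fix $m\le l<D/2$ and a query $x=x_V+x_{\mathcal J}\in V_l+\mathcal J$. We compute the point $y_K$ of (12) for each client.

**Clients 1 and 2.** Let $g_1=g$, extended to be constant along $V'\oplus\mathcal J$. Let $g_2=g_1\circ\Sigma$, where $\Sigma$ negates the orthogonal complement of $V$ in $\mathcal H$ and fixes $V\oplus V'\oplus\mathcal J$. Both functions are minimized at $x_\star$.

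Since $\Sigma x=x$, their endpoints are mirror images. Their sum lies in $V+2x_{\mathcal J}$. By Lemma 6, its inner product with $v_{l'}$, for $l'\ge l+2$, is
$$-\tfrac8R\,\mathbf 1_{\{l'=D\}}.\tag{22}$$

**Clients 3 and 4.** These provide strong convexity. Let $g_3$ and $g_4$ be the indicators of the two affine subspaces
$$x_\star+\operatorname{span}\Big\{\sqrt{1-\nu}\,\frac{v_{l'}}{\|v_{l'}\|}\pm\sqrt\nu\,v_{l'}':\ 1\le l'\le D\Big\}.$$
The two associated linear projectors sum to $2(1-\nu)\Pi_V+2\nu\Pi_{V'}$. Hence $\nabla^2(f_3+f_4)\succeq2\nu I$. The average of all five clients is therefore strongly convex with constant $2\nu/5\ge1/\kappa$.

The two endpoints sum to $2(1-\nu)x_V+2\nu x_\star$. For $l'\ge l+2$, the inner product of this sum with $v_{l'}$ is
$$2\nu\langle v_{l'},x_\star\rangle.\tag{23}$$

**Client 5.** This client cancels (22) and (23). Put
$$S_t=\sum_{s=0}^{t-1}\beta^s,\qquad\pi=2\nu x_\star-\frac8R\frac{v_D}{\|v_D\|^2},$$
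and let $\mathcal P$ be the set of points $y$ with $\langle v_{l'},y+x_\star\rangle\ge0$ for all $l'$. Define
$$g_5(y)=\iota_{\mathcal P}(y)+\frac1{S_K}\big(\langle\pi,y-x_\star\rangle\big)_+ .$$
It is minimized at $x_\star$.

First run (12) with the positive part removed. The directions $v_{l'}$ evolve independently, and the component outside $V$ stays equal to $x_{\mathcal J}$. For $l'>l$, the constraint does not bind, because $2\nu<1$. Thus
$$\langle v_{l'},y_t\rangle=-\frac{S_t}{S_K}\langle v_{l'},\pi\rangle .$$
In particular, $\langle v_D,y_t\rangle\le8/R$. Since $y_t\in\mathcal P$, we also have $\langle x_\star,y_t+x_\star\rangle\ge0$. Using (20) and $\|v_D\|\ge1$,
$$\langle\pi,y_t-x_\star\rangle\ge-4\nu\|x_\star\|^2+8-64/R^2>0 .$$
By Fact 2, this is the true trajectory of $g_5$. For $l'\ge l+2$, its endpoint satisfies
$$\langle v_{l'},y_K\rangle=-2\nu\langle v_{l'},x_\star\rangle+\tfrac8R\,\mathbf 1_{\{l'=D\}}.\tag{24}$$

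**Conclusion.** The five clients satisfy Assumptions 1–3. The quantities (22), (23) and (24) sum to zero, so the five endpoints sum to a vector in $V_{l+1}+3x_{\mathcal J}$. This proves (8) for $l_0=m$ and $l_1=D/2$.

The directions $v_l$ with $l>D/2$ carry at least a fraction $(3N/2-1)/(3N-1)>1/4$ of $\|x_\star\|^2$. Lemma 3 therefore gives
$$\mathcal R>\frac{Nm}2-m\ge\frac{Nm}4=\Omega\Big(\frac{q^{3/2}\kappa}{\Lambda^{27}}\Big).$$
Together with D.1 and $q^{3/2}=\varepsilon_2^{3/4}$, this proves Theorem 3. ∎
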